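# Supply Chain Formation at Any Price: Solution Convergence of the SAMP-SB Market Protocol Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAMP-SB protocol of Walsh and Wellman forms supply chains through simultaneous ascending auctions among myopic agents. On a polytree, a consumer that can be served at all is served once its value is high enough. On some other networks, no value is enough. We show that no algorithm can tell which behavior a given network has. For any fixed bid increments, we translate a two-counter machine into a network with one consumer and three tiers of producers, some of which need several units of an input. If the machine halts, then for high consumer values the protocol forms a supply chain under every pattern of message delays. Otherwise it forms none, for any value and any delays. The problem is therefore undecidable on a single fixed graph with varying costs, and the value a consumer needs has no computable bound. With a fourth tier, and production costs below the bid increment, the problem remains undecidable on networks that have an exact competitive equilibrium.

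## 1. Introduction

Automated markets promise to assemble a supply chain without a central planner. Each firm bids for what it needs and what it makes, and prices resolve the conflicts over scarce resources. A buyer who urgently needs a product would like one basic assurance from such a market: if the product can be made, then offering enough money will get it made.

Walsh and Wellman (2003) studied this assurance for their protocol SAMP-SB. They proved it for networks without undirected cycles (their Theorem 15). They also exhibited a network, NO-CONVERGE, where it fails for small bid increments, and they report networks that require an exponentially large consumer value (see Walsh et al., 2003). These results suggest a question that, to our knowledge, has not been raised. Given a network and its costs, can we determine whether *some* value suffices, and if so, how large it must be?

There are reasons to expect that we can. Feasibility is decidable, every run terminates, and no price ever falls. We show nevertheless that the question is undecidable. For any fixed bid increments, and allowing producers to need several units of an input, we establish three results.

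- There is a fixed graph, with one consumer and three tiers of producers, on which it is undecidable from the costs whether any consumer value leads to a solution.
- When some value does, it is not bounded by any computable function of the costs.
- Undecidability persists on four-tier networks that have an exact competitive equilibrium. In this construction the graph varies and the costs are smaller than the bid increment.

None of these results relies on a chosen schedule. The protocol is asynchronous, so agents may act on quotes that are long out of date. Our main task is to build networks whose prices carry out the same computation however messages are delayed and ties are broken.

Section 2 specifies the protocol and the problem. In Section 3 we introduce networks whose runs are governed by simple inequalities on prices. Section 4 uses these inequalities to impose constraints, and Section 5 uses the constraints to simulate a machine. The main results appear in Section 6. We review related literature in Section 7 and list open questions in Section 8. All proofs are in Appendix A.

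## 2. The Solution Convergence Problem

The model and protocol in this section are those of Walsh and Wellman (2003).

### 2.1 Task Dependency Networks

A ***task dependency network*** is an acyclic directed graph on goods and agents. A ***producer*** can make one unit of one output good at a cost $\kappa\ge 0$. To do so it needs a specified number of units of each of its inputs, each unit represented by an edge. It is ***active*** if it sells its output. We consider networks with a single ***consumer***, which has value $v$ for one unit of one good. The number of ***tiers*** is the largest number of producers on a directed path.

An allocation is ***feasible*** if active producers get all their inputs and each good is bought as often as it is sold. It is a ***solution*** if, in addition, the consumer is served. Its value is the value obtained by the consumer minus the costs of active producers. A feasible allocation of maximum value is ***efficient***.

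A solution is ***valid*** at given prices if the consumer pays at most $v$ and no active producer makes a loss. Validity permits ***dead ends***, which are inactive producers that have bought inputs. A ***competitive equilibrium*** is a feasible allocation together with prices at which it maximizes every agent's surplus.

### 2.2 SAMP-SB Protocol

Each good has its own auction. With $M$ unit sell offers, the ***price*** $p$ is the $(M+1)$st highest of all offers, and the ***ask*** $\alpha$ is the $M$th highest. Buy offers above $p$ and sell offers below $p$ win. Offers equal to $p$ win so as to match as many units as possible. Our results hold for any rule that chooses among tied offers.

Once an auction has all initial bids, and again after each later bid, it sends every bidder a quote containing $p$, $\alpha$, and the quantity that bidder is winning. Messages suffer arbitrary finite delays, and those between a given agent and auction are handled in order. An agent ***accepts*** a quote only if it reflects the agent's latest bid in that auction.

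Bidding depends on increments $\delta_b>0$ and $\delta_s\ge0$. The consumer first offers zero. When losing, it offers $p+\delta_b$, provided this is at most $v$.

A producer keeps one buy offer, initially zero, for each unit of input. Using the last quote it accepted, it perceives the cost of a unit to be $p$ if that offer is winning, and $\max(\alpha,p+\delta_b)$ otherwise. Its ***perceived total*** is $\kappa$ plus these costs. Once all its inputs have been quoted, it offers this total for its output. Thereafter it responds to quotes in ***steps***, each of which applies two rules together.

- **(B1)** If an accepted quote has shown its standing output offer winning, it raises by $\delta_b$ each standing input offer that an accepted quote shows losing. It acts on an input only when its latest bid for that input has been quoted.
- **(B2)** If its perceived total exceeds its standing output offer $\beta$, it offers the larger of that total and $\beta+\delta_s$.

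These rules make explicit three points that the original describes informally. Offers for different units are raised separately. A quote that predates the latest output offer does not authorize (B1), as Walsh and Wellman's Lemma 23 requires. An output offer is raised only when it no longer covers perceived costs, as their Lemma 30 requires.

In ***safe SAMP-SB***, a producer omits (B1) in any step where (B2) applies. All our results hold for both variants. A ***run*** is an execution under some pattern of delays and tie breaking. It ends in ***quiescence***, when all messages have arrived and no agent would bid again. In ***SAMP-SB-D***, inactive producers then cancel their positive-price purchases, and producers that thereby become inactive do the same.

### 2.3 Problem Specification

Fix the increments, and regard a network with its costs as given while $v$ varies.

**Definition 1 (convergent and divergent networks)** *A network is* convergent *if, for all sufficiently large $v$, every run ends in a valid solution. It is* divergent *if no run ends in a solution, for any $v$.*

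We ask only for an algorithm that distinguishes these two extremes, with no requirement on other networks. By choosing the unit of money, we assume from now on that $\delta_b=1$.

## 3. Assembly Networks

### 3.1 Construction

A ***form*** in variables $x_1,\dots,x_n$ is a function $\ell(x)=a_0+\sum_j a_jx_j$, where $a_1,\dots,a_n$ are nonnegative integers and $3a_0$ is an integer. Its ***weight*** is $|\ell|=a_1+\dots+a_n$. Variable $x_j$ ***occurs*** in $\ell$ if $a_j>0$. An ***integer form*** has an integer constant $a_0$.

A ***group*** consists of two or three forms, called ***rivals***, whose constants are distinct modulo 1. A ***scheme*** is a list of groups such that every variable occurs in some form. Copies of a form in different groups count as different forms.

Given a scheme, let $K$ be the least multiple of 3 that exceeds $3(n+\delta_s)$. Let $B$ be the least nonnegative integer such that $a_0+B\ge1$ for every form.

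**Definition 2 (assembly network)** *The* assembly network *of a scheme has a* resource *good for each variable, a* component *good for each group, and one final good, which the consumer wants. Its producers are as follows.*

1. *Each form $\ell$ has a* plant, *which makes the component of its group at cost $\kappa_\ell=K(a_0+B)$ and needs $Ka_j$ units of each resource $j$.*
2. *If the plants together need $D_j$ units of resource $j$, it has $D_j-1$* suppliers, *with no inputs and zero cost.*
3. *The* assembler *makes the final good at zero cost. For each group $\Gamma$, it needs $|\Gamma|-1$ units of the component.*

Thus a solution leaves one plant idle in each group, and each resource must have an idle user.

### 3.2 Prices in a Run

Resource prices are always integers, and we call their vector $x$ the ***state***. Apart from a common constant and a small error, plant $\ell$ perceives a total of $K\ell(x)$ once it has heard the current prices. The following definition captures all that we need to know about the bidding.

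**Definition 3 (admissible and blocked states)** *Let $x$ be a vector of nonnegative integers.*

- *It is* admissible *if every form $\ell$ in which a positive variable occurs has a rival $\ell'$ with $\ell(x)-|\ell|<\ell'(x)$.*
- *A form is* on top *if it exceeds all its rivals at $x$. The state is* blocked *if every variable occurs in a form that is on top.*

*A* path *is a sequence of admissible states that starts at $0$ and increases one variable by one at each move.*

The term $|\ell|$ is the allowance for asynchrony. A plant may not yet have heard of the last increase in each of its resource prices, but it has accounted for all earlier increases.

**Theorem 1** *Consider the assembly network of a scheme with $\gamma$ groups.*

1. *In every run, the successive states form a path.*
2. *If a run ends in a solution, its final state $x$ is blocked, and $v\ge\min_{\ell\in\Gamma}\ell(x)$ for every group $\Gamma$.*
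3. *If no form exceeds $H\ge 0$ on any path, then every run with $v\ge2\gamma K(H+B+1)+\delta_s+1$ ends in a valid solution.*

For example, take two copies of the group $\{x_1,\;x_2+\tfrac13\}$. The network has a solution, which idles the first plant in one group and the second plant in the other. But in every state the same variable is on top in both groups. No state is blocked, so the network is divergent.

## 4. Constraint Systems

Schemes are awkward to design directly, so we compile them from a more convenient language. A ***constraint system*** has ***main variables***, an ordered list of followers, and a set of caps.

A ***follower*** is a further variable with a declaration
$$y:=\lfloor \max(0,R_1,R_2)/q\rfloor .$$
Here $q$ is a positive integer, and $R_1,R_2$ are integer forms in the main variables and earlier followers. The form $R_2$ may be omitted. Evaluating the declarations in order gives each follower a ***nominal value*** $\hat y$, which is a nondecreasing function of the main variables.

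A ***cap*** is written $L\preceq R$, where $L$ is a sum of distinct main variables and $R$ is an integer form. Its ***bound*** $\hat R$ is the value of $\max(0,R)$ when followers take their nominal values. The cap is ***tight*** if $L\ge\hat R$. We require every main variable to appear on the left side of some cap.

To obtain a scheme, we give each follower the group
$$\{\,qy+q-\tfrac13,\;\;R_1,\;\;R_2+\tfrac13\,\},\tag{1}$$
leaving out the last form if $R_2$ is omitted. For each cap we append a new follower $y:=\max(0,R)$, with its group of type (1), and add a second group
$$\{\,y+\tfrac23,\;\;R,\;\;L+\tfrac43\,\}.\tag{2}$$

**Theorem 2** *The scheme of a constraint system has the following properties.*

1. *In an admissible state, $y\le\hat y$ for every follower, and $L\le\hat R+|L|-1$ for every cap.*
2. *In an admissible blocked state, $y=\hat y$ for every follower, and every main variable appears on the left side of a tight cap.*
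3. *Its assembly network has a solution without dead ends.*

Note that asynchrony introduces no upward error in the followers. We can therefore use division by $q$ to round off the errors that it introduces in the caps.

## 5. Counter Machines

### 5.1 Configurations

A ***program*** has $m$ instructions acting on two nonnegative counters. An instruction may increment a counter and jump. It may test a counter, jumping to one instruction if the counter is zero, and otherwise decrementing it and jumping to another. Or it may halt. On input $k$, execution begins at instruction 1 with counters $(k,0)$. There is a fixed program for which the set of inputs that lead to halting is undecidable (Minsky, 1967).

Let $d=m+3$. We represent the configuration after $t$ steps by a vector $c(t)\in\mathbb Z^d$. Its coordinates are the 0–1 indicators of the current instruction, the two counters, and the negated sum of the counters. They add up to 1.

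Let $T\le\infty$ be the number of steps before a halt instruction is reached. If $T$ is finite, define $c(T+1)$ from $c(T)$ by setting the indicator to zero, so that its coordinates add up to 0.

Let $c_{j(r)}$ be the counter used by instruction $r$, chosen arbitrarily if $r$ halts. Let $\Delta^0_{ir}$ and $\Delta^1_{ir}$, both in $\{-1,0,1\}$, be the changes that $r$ makes to coordinate $i$ when this counter is zero and positive, respectively. Coordinate $i$ of the successor of $c$ is then
$$\min_r\Big[c_i+2(1-c_r)+\Delta^0_{ir}+(\Delta^1_{ir}-\Delta^0_{ir})\min(1,c_{j(r)})\Big],$$
because the current instruction contributes the correct value and every other contributes at least $c_i+1$.

Each bracket is the minimum or maximum of two integer affine functions, whose linear coefficients are at least $-2$ and sum to at most 1. We add $2(\sum_j c_j-1)$ to each function, which changes no value on a configuration. This gives a set $F_i$ of at most $2m$ pairs of integer forms, each of weight at most $2d+1$, such that
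$$c_i(t)=\min_{(f,f')\in F_i}\max\big(f(c(t-1)),\,f'(c(t-1))\big),\qquad 1\le t\le T+1.\tag{3}$$
The two members of a pair may be equal.

### 5.2 Simulation by Ascending Prices

Since prices cannot fall, we store the shifted configuration
$$u(t)=c(t)-c(0)+2t\mathbf 1,$$
where $\mathbf 1$ is the all-ones vector. We have $u(0)=0$, and every coordinate grows by at least one per step. The coordinates add up to $2dt$ for $t\le T$, and to $2dt-1$ for $t=T+1$. Put
$$N=2d+1,\qquad Q=2dN,\qquad C=2N^2 .$$

The main variables form two ***banks***, $b=0,1$, and we read superscripts modulo 2. Bank $b$ has a clock $z^b$ and registers $w^b_1,\dots,w^b_d$, whose sum is $W^b$. The banks take turns: the registers of bank $t$ rise to about $Nu(t)$ while those of the other bank stay near $Nu(t-1)$.

For both banks we first declare the followers
$$X^b_i:=\Big\lfloor\frac{w^b_i+d}{N}\Big\rfloor,\qquad A^b:=\Big\lfloor\frac{W^b}{Q}\Big\rfloor,\qquad J^b:=\Big\lfloor\frac{z^b+bC}{2C}\Big\rfloor .$$
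Then, for each $i$ and each $(f,f')\in F_i$, we declare $Y^b_{iff'}:=\max(0,R^b_{if},R^b_{if'})$, where
$$R^b_{if}=f\big(X^{b-1}+c(0)-2A^{b-1}\mathbf 1\big)-c_i(0)+(2N+2)(A^{b-1}+1).$$
This is an integer form, since the coefficient of $A^{b-1}$ is $2N+2-2|f|>0$. The caps are
$$
\begin{aligned}
z^b&\preceq C(A^{b-1}+1)&&\text{(clock cap)},\\
W^b&\preceq Q(2J^b-b)&&\text{(latch cap)},\\
w^b_i+z^b&\preceq N\,Y^b_{iff'}&&\text{(data caps)}.
\end{aligned}
$$

The data caps keep each register from rising much above its next value. The latch cap limits the sum of the registers. Once the sum reaches this limit, all registers must be nearly correct, and they stay nearly fixed even when the data caps later loosen. The clock cap reopens a latch only after the other bank has finished. When the machine halts, the next values add up to too little, and the process stalls.

**Theorem 3** *Consider the scheme of this constraint system. If $T=\infty$, no path contains a blocked state. If $T<\infty$, all main variables are at most $C(T+2)$ on every path, and every blocked state on a path has $W^T\ge QT$.*

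## 6. Undecidability of Solution Convergence

### 6.1 Consumer Value and Halting Time

The preceding theorems tie the value a consumer needs to the running time of the machine.

**Theorem 4** *Fix $\delta_b=1$ and any $\delta_s\ge0$. There are a polynomial $P$ and an algorithm that maps a program with $m$ instructions and an input $k$ to a three-tier network, with multi-unit inputs and integer costs, that has a solution and satisfies the following.*

1. *If the program does not halt on $k$, the network is divergent.*
2. *If it halts after $T$ steps, no run with $v<T$ ends in a solution, and every run with $v\ge P(m)(T+k+1)$ ends in a valid solution.*

*The graph has size at most $P(m)$ and does not depend on $k$.*

**Corollary 5 (to Theorem 4)** *For any fixed increments, there is a three-tier graph with one consumer and multi-unit inputs on which no algorithm, given the costs, distinguishes convergent from divergent networks.*

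In particular, the guarantee for polytrees cannot be extended to an effective characterization of convergent networks. Because the graph is fixed, the same is true within the networks of treewidth, or number of undirected cycles, at most a sufficiently large constant.

**Corollary 6 (to Theorem 4)** *On the same graph, for every computable $h:\mathbb N\to\mathbb N$ there are integer costs, with some sum $s$, such that the network is convergent but no run with $v\le h(s)$ ends in a solution.*

### 6.2 Competitive Equilibrium and Decommitment

In the experiments of Walsh and Wellman, SAMP-SB-D was nearly efficient on average when a competitive equilibrium existed. One might hope that undecidability is confined to networks without equilibria. It is not. We replace each plant's cost with an input whose true cost is tiny, but whose seller overestimates it because of the bid increment.

**Theorem 7** *Fix $\delta_b=1$ and any $\delta_s\ge0$. From a program and an input one can compute a four-tier network, with multi-unit inputs and rational costs less than 1, that satisfies statements 1 and 2 of Theorem 4. For every $v>1$, it has a competitive equilibrium in which the consumer buys at price 1. For these $v$, SAMP-SB-D yields the efficient value $v-1$ after every run that ends in a solution, and value zero after every other run.*

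Thus, even when equilibrium is guaranteed, no algorithm distinguishes networks on which SAMP-SB-D is exactly efficient for all large $v$ from networks on which it never creates any value.

## 7. Related Literature

### 7.1 Computation in Market Dynamics

Andrade, Frongillo, and Piliouras (2022) proved that replicator dynamics on matrix games is Turing complete. Anagnostides et al. (2026) showed that autobidding dynamics can be chaotic. Both concern deterministic dynamics of real variables that move in both directions. Our simulation uses discrete prices that only rise, and it is correct in every execution of a nondeterministic protocol.

On the positive side, Finster et al. (2026) show that certain randomized price adjustments in trading networks approach a neighborhood of equilibrium prices, when equilibrium exists and valuations are finite. Their prices can fall as well as rise.

Two ingredients of Section 5 are standard. Counter machines have been encoded by piecewise linear integer updates in the study of loop termination (Ben-Amram, Genaim, & Masud, 2012). Alternating latches, and the use of constant-sum codes to detect that a value has fully arrived, come from asynchronous circuit design (Sutherland, 1989; Verhoeff, 1988). Our contribution is to realize these devices with unbounded ascending prices.

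### 7.2 Supply Chain Formation

The closest work is MarketSAT (Walsh & Wellman, 2000; Walsh et al., 2003), which encodes satisfiability as supply chain formation. There, producers of truth values compete for scarce licenses to leave clauses unsatisfied. Assembly networks adopt this architecture, adding multi-unit demands and groups of three. That work established the NP-completeness of finding a solution, and is the source of the examples requiring exponential consumer value. We know of no larger earlier lower bound. Corollary 6 exceeds every computable one.

Later research has mainly developed other mechanisms, including incentive compatible auctions (Babaioff & Walsh, 2005) and belief propagation (Penya-Alba et al., 2012; Winsper & Chli, 2013). Our results concern SAMP-SB and its two variants, and do not apply to these mechanisms.

## 8. Extensions and Future Work

Our construction depends on multi-unit inputs. They provide the coefficients of the forms, and they force a plant to account for each resource price before that price can rise again. The original model allows such inputs, and NO-CONVERGE uses them. We do not know whether the problem is decidable when every producer needs at most one unit of each good. The question is also open for networks with two tiers, and for assembly networks whose groups all have two members.

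Theorem 7 uses costs that are small relative to the bid increment. It leaves open what happens on a network with an equilibrium when the costs and value are fixed and the increments tend to zero.

Finally, our networks are large and artificial. They rule out a complete test for convergence, but they leave room for useful sufficient conditions beyond polytrees.

## Appendix A. Proofs

Throughout, $\delta_b=1$. We repeatedly use the fact that, in either variant, a producer's output offer at the end of a step is at least its perceived total.

### A.1 Proof of Theorem 1

The first lemma is essentially Theorems 5 and 16 of Walsh and Wellman (2003). We include the argument to cover both variants.

**Lemma 8** *Every run reaches quiescence. At that point, every output offer is at least its producer's perceived total under the final quotes, and every active producer wins all its inputs. If the consumer wins, the allocation is a valid solution.*

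*Proof.* Suppose that buy offers for a producer's output never exceed $U$. When the producer raises an input offer from $b$ to $b+1$, that offer was losing, so the quoted price was at least $b$. Its perceived total, and hence its output offer after this step, is at least $b+1$. A further raise requires a winning output offer, so it requires $b+1\le U$. Hence its input offers never exceed $U+1$.

Working upstream from the consumer, we find that there are finitely many buy offers. A producer changes its output offer at most once per input quote. Working downstream, we find that there are finitely many sell offers.

In quiescence, every agent has accepted the final quotes, and neither (B1) nor (B2) calls for a bid. This gives the second sentence of the lemma. An active producer receives at least its offer, which covers its costs. The consumer pays at most $v$, and the auctions match purchases with sales. This gives the third. □

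**Lemma 9** *In the auction for resource $j$, the price $x_j$ is the lowest buy offer, exactly one buy offer loses, and that offer equals $x_j$. The price starts at zero and rises in unit increments. In state $x$, every output offer made so far by plant $\ell$ is less than $K(\ell(x)+B+\tfrac13)$.*

*Proof.* There are $D_j-1$ sell offers at zero and $D_j$ nonnegative buy offers, which gives the first sentence. An offer is raised only from a quoted price to that price plus one, and the price never falls. Hence all buy offers lie in $\{x_j,x_j+1\}$. This gives the second sentence, and shows that the ask is at most $x_j+1$.

A plant therefore perceives each unit to cost the quoted price, except for at most one unit per resource, which it perceives to cost one more. Quoted prices are at most current prices, so its perceived total has never exceeded $K(\ell(x)+B)+n$. By (B2), each output offer exceeds the perceived total at that time by at most $\delta_s$. Finally, $n+\delta_s<K/3$. □

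*Proof of Theorem 1.*

*Part 1.* By Lemma 9, we need only show that the current state $x$ is admissible. Let $\ell$ be a form in which a positive variable occurs.

Consider any resource $j$ of $\ell$ with $x_j\ge1$. The plant has raised each of its $Ka_j\ge2$ offers from $x_j-1$ to $x_j$. By Lemma 9, it did so in distinct steps, each time after accepting a quote with price $x_j-1$.

Let $\sigma$ be the latest step in which the plant raised any resource offer, and let $\sigma'$ be the previous such step. For each $j$ as above, at least one of those distinct steps is no later than $\sigma'$. Thus, at $\sigma'$, the plant's last accepted price for each of its resources $j$ was at least $x_j-1$. This holds trivially when $x_j=0$. Its output offer after $\sigma'$ was therefore at least $K(\ell(x)-|\ell|+B)$.

By (B1), this offer or a higher one was reported winning by the time of step $\sigma$. The component auction has fewer buy offers than sell offers. So when that quote was issued, some rival $\ell'$ was losing, with an offer at least as high. Lemma 9 now gives
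$$\ell(x)-|\ell|-\ell'(x)<\tfrac13 .$$
The left side is a multiple of $\tfrac13$ and is not an integer, so it is negative.

*Part 2.* Each resource $j$ has a losing buy offer. By Lemma 8, the plant $\ell$ that owns it is inactive. The assembler is active and wins all its inputs, so every rival $\ell'$ is active, with an offer no higher than that of $\ell$. Lemmas 8 and 9 give
$$K(\ell'(x)+B)<K(\ell(x)+B+\tfrac13).$$
As in Part 1, this implies $\ell'(x)<\ell(x)$. Thus $\ell$ is on top, and $x$ is blocked.

Each group has an active plant $\ell'$, so its component has price at least $K(\ell'(x)+B)\ge\ell'(x)$. By validity, $v$ is at least this price.

*Part 3.* A component auction has $M$ sell offers and $M-1$ buy offers, so its price and ask are at most its highest sell offer. By Lemma 9, the assembler perceives each unit to cost at most $K(H+B+\tfrac13)+1\le K(H+B+1)$. It needs at most $2\gamma$ units, so its output offer never exceeds $2\gamma K(H+B+1)+\delta_s\le v-1$.

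The price of the final good is at most this offer. A losing consumer would therefore bid again. Hence the consumer wins in quiescence, and Lemma 8 applies. □

### A.2 Proof of Theorem 2

In groups (1) and (2), call the first form the ***own form*** of $y$. Call $R_1$, $R_2+\tfrac13$, and $R$ its ***source forms***.

*Part 1.* If $y>0$, admissibility in (1) gives $qy-\tfrac13<\max(R_1,R_2+\tfrac13)$. By integrality, $qy\le\max(R_1,R_2)$. Since forms are nondecreasing, induction along the list of followers gives $y\le\hat y$.

If $L>0$, admissibility in (2) gives
$$L+\tfrac43-|L|<\max(y+\tfrac23,R)\le\hat R+\tfrac23 ,$$
so $L\le\hat R+|L|-1$. The cases $y=0$ and $L=0$ are immediate.

*Part 2.* Say that $y$ *lags* if $q(y+1)\le\max(R_1,R_2)$ in the given state. If $y$ lags, none of its own forms is on top. If it does not lag, its own form exceeds its source forms, so none of the latter is on top.

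Suppose that some follower lags, and let $y$ be the last such follower in the list. It occurs only in its own forms and in source forms of later followers. None of these is on top, contrary to the assumption that the state is blocked. Thus no follower lags, and induction together with Part 1 gives $y=\hat y$ for all followers.

A main variable occurs only in source forms and in forms $L+\tfrac43$. So it occurs in a form $L+\tfrac43$ that is on top. For that cap we have $L+\tfrac43>y+\tfrac23=\hat R+\tfrac23$, and hence $L\ge\hat R$.

*Part 3.* Leave idle the plant of the own form in every group (1), and the plant of $L+\tfrac43$ in every group (2). Each resource then has an idle user, so there are enough suppliers for the remaining plants. Activate those plants, the assembler, and exactly the suppliers needed. □

### A.3 Proof of Theorem 3

Fix a path and number its states from zero. For $t\ge0$, let $\theta_t$ be the index of the first state with $W^t\ge Qt$, or $\infty$ if there is none. Thus $\theta_0=0$.

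The latch cap of bank $b$ has bound $Q\tau^b$. Here $\tau^b$ is the largest $t\ge0$ with $t\equiv b\pmod 2$ and $Ct\le z^b$, or zero if there is no such $t$. By Theorem 2, every state of the path satisfies
$$z^b\le C\big(\lfloor W^{b-1}/Q\rfloor+1\big),\tag{4}$$
$$W^b\le Q\tau^b+d-1.\tag{5}$$

For $t\le T$, say that a state ***shows*** $t$ if $Qt\le W^t<Q(t+1)$ and $|w^t_i-Nu_i(t)|\le d$ for all $i$. Since $N=2d+1$, such a state has $\hat X^t=u(t)$ and $\hat A^t=t$.

Suppose that a state shows $t-1$. At nominal values,
$$R^t_{if}=f(c(t-1))-c_i(0)+(2N+2)t.$$
By (3), the least bound among the data caps of $w_i^t$ is then
$$Nu_i(t)+Ct.\tag{6}$$

**Lemma 10** *Let $t\ge1$. Every state with $z^t\ge Ct$ has index greater than $\theta_{t-1}$. If $\theta_t$ is finite, then $\theta_{t-1}<\theta_t$.*

*Proof.* Consider the first state with $z^t\ge Ct$. By (4), it has $W^{t-1}\ge Q(t-1)$. The move into this state changed only $z^t$, so the preceding state also has $W^{t-1}\ge Q(t-1)$. This proves the first claim.

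At index $\theta_t$, inequality (5) and $d-1<Q$ give $\tau^t\ge t$. Hence $z^t\ge Ct$, and the first claim applies. □

**Lemma 11** *The following hold for integers $t$.*

- *$(a_t)$ If $0\le t\le T+1$, every state with index at most $\theta_t$ has $w^t_i\le Nu_i(t)+1$ for all $i$.*
- *$(b_t)$ If $0\le t\le T$, every state with $z^t<C(t+2)$ has $w^t_i\le Nu_i(t)+d$ for all $i$. Moreover, every state with index in $[\theta_t,\theta_{t+1}]$ shows $t$.*
- *$(c_t)$ If $1\le t\le T+1$, every state with $z^t<Ct$ has $w^t_i<Nu_i(t)$ for all $i$.*

*Proof.* Statement $(a_0)$ holds because the path starts at zero. We prove the remaining statements in the order $(b_0),(c_1),(a_1),(b_1),(c_2),\dots$

*Case $(b_t)$.* For indices up to $\theta_t$, the upper bound follows from $(a_t)$. If $\theta_t=\infty$ there is nothing more to prove. Otherwise, at index $\theta_t$ we have $W^t\ge Qt=N\sum_i u_i(t)$. Together with $(a_t)$, this gives
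$$Nu_i(t)-(d-1)\le w^t_i\le Nu_i(t)+1\quad\text{for all } i.$$

Now take any state with index at least $\theta_t$ and $z^t<C(t+2)$. It has $\tau^t\le t$, so (5) gives $W^t\le Qt+d-1$. The registers of bank $t$ have therefore gained at most $d-1$ in total since $\theta_t$, and none has decreased. So the state shows $t$, which includes the upper bound. By Lemma 10 applied to $t+2$, the condition $z^t<C(t+2)$ holds at every index up to $\theta_{t+1}$.

*Case $(c_t)$.* If $t=1$, then $\tau^1=0$, and (5) gives $w^1_i\le d-1<Nu_i(1)$. If $t\ge2$, then $(b_{t-2})$ gives $w^t_i\le Nu_i(t-2)+d<Nu_i(t)$.

*Case $(a_t)$, $t\ge1$.* Take a state with index at most $\theta_t$. If $z^t<Ct$, apply $(c_t)$. Otherwise its index exceeds $\theta_{t-1}$, by Lemma 10, so it shows $t-1$, by $(b_{t-1})$. Theorem 2 and (6) give $w^t_i+z^t\le Nu_i(t)+Ct+1$. The claim follows because $z^t\ge Ct$. □

**Lemma 12** *If $1\le t\le T$, no state with index in $[\theta_{t-1},\theta_t)$ is blocked.*

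*Proof.* By $(b_{t-1})$, the state shows $t-1$. Hence (6) applies, the clock cap of bank $t$ has bound $Ct$, and $z^t\le Ct$ by (4). By Theorem 2, it suffices to find a main variable that is not on the left side of any tight cap.

*Case 1: $z^t<Ct$.* The clock cap is not tight. By $(c_t)$, we have $w^t_i+z^t<Nu_i(t)+Ct$ for all $i$, so no data cap of this bank is tight. Thus $z^t$ is the required variable.

*Case 2: $z^t=Ct$.* The latch cap has bound $Qt$. It is not tight, because the index is less than $\theta_t$. Since $W^t<Qt=N\sum_i u_i(t)$, some $i$ has $w^t_i<Nu_i(t)$. By (6), no data cap of $w^t_i$ is tight. Thus $w^t_i$ is the required variable. □

*Proof of Theorem 3.* By Lemma 10, the $\theta_t$ increase strictly as long as they are finite. If $T=\infty$, every index therefore lies in an interval covered by Lemma 12, and no state is blocked.

Suppose that $T<\infty$. By Lemma 12, a blocked state has index at least $\theta_T$, so it has $W^T\ge QT$. By $(a_{T+1})$, every state with index at most $\theta_{T+1}$ satisfies
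$$W^{T+1}\le N\big(2d(T+1)-1\big)+d<Q(T+1).$$
Hence $\theta_{T+1}=\infty$, and then $\theta_{T+2}=\infty$ by Lemma 10. Both register sums thus stay below $Q(T+2)<C(T+2)$. By (4), both clocks stay at most $C(T+2)$. □

### A.4 Proof of Theorem 4 and Its Corollaries

Take the assembly network of the system in Section 5.2. It has three tiers and integer costs, and it has a solution by Theorem 2. The scheme has $O(m^2)$ variables and groups. Its linear coefficients are bounded by a polynomial in $m$ and do not depend on $k$. The graph thus has polynomial size and does not depend on $k$. The constants of the forms, and hence $B$, are bounded in absolute value by $k+1$ times a polynomial in $m$.

If the program does not halt, no path contains a blocked state, by Theorem 3. By Theorem 1, the network is divergent.

Suppose that it halts after $T$ steps. If a run ends in a solution, its final state is blocked. Theorems 2 and 3 then give $W^T\ge QT$ and $A^T=\hat A^T\ge T$. Both forms in the group of follower $A^T$ are therefore at least $T$, so $v\ge T$ by Theorem 1.

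On every path, the main variables are at most $C(T+2)$, and followers are at most their nominal values. The followers are declared in three layers: first $X$, $A$, and $J$, then $Y$, then those appended for caps. Every form is thus at most $T+k+1$ times a polynomial in $m$. Part 3 of Theorem 1 now gives the required $P$. □

For Corollary 5, apply Theorem 4 to Minsky's fixed program. The network is convergent if the program halts on $k$, and divergent otherwise. □

If Corollary 6 failed for some $h$, then every halting input $k$ would satisfy $T\le h(s_k)$, where $s_k$ is the sum of the costs in its network. Running the program for $h(s_k)$ steps would then decide halting. □

### A.5 Proof of Theorem 7

Start with the network of Theorem 4. Let $\mu$ be the number of component units that the assembler needs, and let $\varepsilon=1/\mu$. Modify each plant $\ell$ as follows.

- Its cost becomes zero, and it needs one unit of a new good, its ***fitting***.
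- The fitting is made by one new zero-cost producer, its ***broker***, which needs $\kappa_\ell$ units of a new raw good.
- The raw good has $\kappa_\ell$ suppliers, each with no inputs and with cost $\eta_\ell=\varepsilon/\kappa_\ell\in(0,1)$.

*Runs.* The first quote for the raw good has price 0 and ask $\eta_\ell$, and all the broker's offers lose. The broker perceives each unit to cost 1, and offers $\kappa_\ell$ for the fitting. If it later raises its input offers to 1, it wins them all at price $\eta_\ell$, and its perceived total falls to $\varepsilon$. Its output offer thus remains $\kappa_\ell$ throughout the run.

The plant's offer $b$ for the fitting is an integer. While $b<\kappa_\ell$, the offer loses, the price is $b$, and the ask is $\kappa_\ell$. At $b=\kappa_\ell$, it wins at price $\kappa_\ell$ and is never raised again. In both cases the perceived cost of the fitting is exactly $\kappa_\ell$.

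Each plant's perceived total is therefore the same function of its resource quotes as before. The proofs in Section A.1 use a plant's cost only through this function, so Theorem 1 holds for the modified network. Statements 1 and 2 of Theorem 4 follow as in Section A.4.

*Equilibrium.* Price the resources at 0, each raw good at $\eta_\ell$, the fittings and components at $\varepsilon$, and the final good at 1. Every producer has maximum surplus zero, which it attains either by being active or by doing nothing. The consumer prefers to buy.

Extend the solution of Theorem 2 by the brokers and raw suppliers of its active plants. At these prices it is a competitive equilibrium, with value $v-1$. Every solution has $\mu$ active plants, each requiring raw goods of total cost $\varepsilon$, so this value is efficient.

*Decommitment.* Only raw suppliers have positive costs. Every raw good, fitting, or component that is traded in a run has a positive price, because its sell offers are positive. After decommitment, a raw supplier therefore remains active exactly when its broker, its plant, and the assembler were all active in quiescence. If the run ended in a solution, the remaining cost is $\mu\varepsilon=1$ and the value is $v-1$. Otherwise the assembler was inactive, no cost remains, and the value is zero. □

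## References

Anagnostides, I., Gemp, I., Piliouras, G., & Spendlove, K. (2026). Chaos in autobidding auctions. arXiv:2602.09118.

Andrade, G. P., Frongillo, R., & Piliouras, G. (2022). No-regret learning in games is Turing complete. arXiv:2202.11871.

Babaioff, M., & Walsh, W. E. (2005). Incentive-compatible, budget-balanced, yet highly efficient auctions for supply chain formation. *Decision Support Systems*, 39, 123–149.

Ben-Amram, A. M., Genaim, S., & Masud, A. N. (2012). On the termination of integer loops. *ACM Transactions on Programming Languages and Systems*, 34(4).

Finster, S., Goldberg, P. W., Lock, E., & Tullii, M. (2026). Decentralized dynamics in trading networks. arXiv:2602.20868.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Penya-Alba, T., Vinyals, M., Cerquides, J., & Rodriguez-Aguilar, J. A. (2012). A scalable message-passing algorithm for supply chain formation. In *Twenty-Sixth AAAI Conference on Artificial Intelligence*.

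Sutherland, I. E. (1989). Micropipelines. *Communications of the ACM*, 32(6), 720–738.

Verhoeff, T. (1988). Delay-insensitive codes: An overview. *Distributed Computing*, 3, 1–8.

Walsh, W. E., & Wellman, M. P. (2000). MarketSAT: An extremely decentralized (but really slow) algorithm for propositional satisfiability. In *Seventeenth National Conference on Artificial Intelligence*.

Walsh, W. E., & Wellman, M. P. (2003). Decentralized supply chain formation: A market protocol and competitive equilibrium analysis. *Journal of Artificial Intelligence Research*, 19, 513–567. arXiv:1107.0021.

Walsh, W. E., Yokoo, M., Hirayama, K., & Wellman, M. P. (2003). On market-inspired approaches to propositional satisfiability. *Artificial Intelligence*, 144, 125–156.

Winsper, M., & Chli, M. (2013). Decentralized supply chain formation using max-sum loopy belief propagation. *Computational Intelligence*, 29(2), 281–309.
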